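\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rn}[1]{\textsc{#1}}
\newcommand{\LTLf}{LTL$_f$}
\newcommand{\imp}{\Rightarrow}
\newcommand{\eqv}{\Leftrightarrow}
\newcommand{\X}{{\circ}}
\newcommand{\WX}{{\bullet}}
\newcommand{\A}{\square}
\newcommand{\E}{\lozenge}
\newcommand{\W}{\mathbin{\mathcal W}}
\newcommand{\U}{\mathbin{\mathcal U}}
\newcommand{\END}{\mathsf{end}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\Sh}{\mathsf{Shape}}
\newcommand{\Core}{\mathsf{Core}}
\newcommand{\Ord}{\mathsf{Ord}}
\newcommand{\Disc}{\mathsf{Disc}}
\newcommand{\T}{\mathfrak T}
\newcommand{\N}{\mathbb N}
\newcommand{\wh}{\widehat}

\title{Testing replacements for induction\\ in finite linear temporal logic}
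\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Campbell and Greenberg axiomatize linear temporal logic on finite traces (\LTLf) with an induction rule, and Ro\c{s}u with a coinduction rule. We ask which other axioms and rules would do. Once the induction-free part of Campbell and Greenberg's calculus is extended with necessitation and three laws of discrete order, there is an exact answer: a set of postulates restores completeness if and only if one of them fails in a single, explicit frame. This test is PSPACE-complete. If any of the three laws is omitted, the problem becomes undecidable. For infinite traces, over the logic of all endless discrete orders, we give an analogous test with four frames, and show that four are necessary.
\end{abstract}

\section{Introduction}

Most postulates in a calculus for \LTLf{} describe a single step of time. Reasoning about a whole trace is left to an induction principle: the rule \rn{Induction} for Campbell and Greenberg~\cite{CG}, and the rule \rn{coInd} for Ro\c{s}u~\cite{Rosu}. Campbell and Greenberg argue that completeness proofs move easily from infinite to finite time once the right axioms are in hand, but they have little advice on how to recognize those axioms. We take up that question. Which postulates can stand in for \rn{Induction}? Can we tell without attempting a new completeness proof for each candidate?

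One might expect that any axiom forcing time to be finite will do. It will not. Grzegorczyk's axiom
\[ \A(\A(p \imp \A p) \imp p) \imp p \]
is valid on a discrete order with endpoints exactly when the order is finite, and yet it cannot replace \rn{Induction}. In the presence of the same order laws, the axiom $p \W \neg p$ can.

The difference shows up in one nonstandard flow of time, in which an infinite ascending run of indistinguishable moments is followed by an infinite countdown to the end. A postulate that holds there is clearly too weak. We prove the converse by copying this structure into the calculus: any postulate that fails there yields full induction.

Our results are as follows.
\begin{itemize}
\item Let $\Ord$ be Campbell and Greenberg's calculus without \rn{Induction}, extended with necessitation and three order axioms. A set of axioms and rules completes $\Ord$ iff one of its members fails in the frame $\T_0$. That member then needs to be used only once per proof (Section~\ref{sec:finite}).
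\item For infinite traces, over the logic of endless discrete orders, there is a test with four frames and none with fewer. Sound postulates that pass it translate into sound postulates that pass the finite test (Section~\ref{sec:infinite}).
\item Both tests are PSPACE-complete. If any one of the three order axioms is removed from $\Ord$, it is undecidable whether a given finite set of sound postulates completes what remains (Section~\ref{sec:decision}).
\end{itemize}

\section{Related work}

Gabbay et al.~\cite{GPSS} axiomatized temporal logic on infinite traces. Pucella~\cite{Pucella} treated finite and infinite traces together, obtaining the finite case from an induction rule and an axiom saying that time ends. Ro\c{s}u~\cite{Rosu} showed that \rn{coInd} is equivalent to such a pair, and Campbell and Greenberg~\cite{CG} adapted Kr\"oger and Merz's proof to finite time. Each of these works proves particular calculi complete. We know of no earlier characterization of all the complete choices, for either kind of trace.

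Burgess~\cite{Burgess} and Xu~\cite{Xu} axiomatized until over linear orders, and our order axioms are principles of their kind. Venema~\cite{Venema} obtained completeness for well-orders by adding a version of $p \W \neg p$. His proof rests on Doets's work~\cite{Doets} on orders whose \emph{definable} subsets behave standardly. We also reason about definable sets, but our aim is to classify the ways in which they can misbehave.

In modal logic, our question is called the \emph{axiomatization problem}. Testing an axiom against fixed algebras is the method of \emph{splittings}, due to Jankov, McKenzie, and Blok; see Chagrov and Zakharyaschev~\cite[Ch.~10]{CZ}. Takahashi~\cite{Takahashi} recently proved that, over the basic modal logic, the problem is decidable only for union-splittings and the inconsistent logic. Chen and Takahashi~\cite{CT} give undecidability results for transitive tense logics. Wolter~\cite{Wolter} analyzed the tense logics of linear time, in a language without next or until. The classical splitting algebras are finite, whereas three of our five test algebras are infinite.

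We borrow two further devices. Thomason~\cite{Thomason} used frames of finite and cofinite sets to prove incompleteness. Our undecidability proof follows Thomason and Chagrov in hiding a machine inside a guarded axiom~\cite[Ch.~17]{CZ}.

\section{Modeling nonstandard time}

We use the syntax of~\cite{CG}. Formulae are built from variables and $\bot$ with implication, strong next $\X$, and weak until $\W$. Besides the Boolean connectives, we abbreviate
\begin{gather*}
\END = \neg\X\top, \qquad \WX\phi = \neg\X\neg\phi, \qquad \A\phi = \phi\W\bot,\\
\E\phi = \neg\A\neg\phi, \qquad \phi\U\psi = (\phi\W\psi)\wedge\E\psi.
\end{gather*}
A calculus without induction has models other than traces, so we need a wider semantics.

\begin{definition}[Flows and models]
A \emph{flow} is a linear order with a first point, in which every other point has an immediate predecessor and every non-last point $z$ has an immediate successor $z+1$. It is \emph{terminating} if it has a last point, and \emph{endless} otherwise. A \emph{model} assigns a set of points of a flow to each variable. The formula $\X\phi$ holds at $z$ if $z+1$ exists and satisfies $\phi$. The formula $\phi\W\psi$ holds at $z$ if $\phi$ holds from $z$ on, or if there is a \emph{witness} $k\ge z$ such that $\psi$ holds at $k$ and $\phi$ holds on $[z,k)$.
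\end{definition}

Finite traces are the models on finite flows, and infinite traces are the models on $\omega$. We write $\omega^*$ for the reverse of $\omega$ and $\zeta$ for $\omega^*+\omega$. Within a model, we identify a formula with the set of points where it holds.

\begin{definition}[Postulates]
A \emph{postulate} is a rule with finitely many premises, standing for all of its substitution instances. An \emph{axiom} is a postulate with no premises. A postulate is \emph{sound} for a class of models if its conclusion holds everywhere in each model of the class where its premises hold everywhere. A calculus is \emph{complete} for the class if it proves every formula valid on the class.
\end{definition}

\begin{definition}[Algebras and frames]
An \emph{algebra} is a Boolean algebra with operations $\X$ and $\W$. A \emph{frame} is an algebra of subsets of a flow, with the operations defined above. A postulate \emph{fails} in an algebra if some valuation gives every premise the value $\top$ and gives the conclusion another value. Otherwise it \emph{holds}.
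\end{definition}

If the postulates of a calculus hold in an algebra, then so do its theorems.

\begin{definition}[The test frame]
Color the flow $\omega+\omega^*$ by giving each point of $\omega$ the color $*$, and the point $n$ steps before the end the color $n$. A set $X\subseteq\N\cup\{*\}$ is \emph{admissible} if $X\cap\N$ is finite or cofinite. The frame $\T_0$ consists of the admissible sets, read as sets of points.
\end{definition}

To compute in $\T_0$, define for $S,T\subseteq\N$
\[ w(S,T) \quad\text{iff}\quad S=\N, \text{ or some } n\in T \text{ has } m\in S \text{ for all } m>n. \]
The semantic clauses then become
\begin{align}
\X X &= \{n+1 : n\in X\cap\N\}\cup(X\cap\{*\}), \label{eq:next}\\
n\in X\W Y &\text{ iff } n\in Y, \text{ or } n\in X \text{ and } (n=0 \text{ or } n-1\in X\W Y), \label{eq:num}\\
*\in X\W Y &\text{ iff } {*}\in Y, \text{ or } {*}\in X \text{ and } w(X\cap\N,Y\cap\N). \label{eq:star}
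\end{align}
Membership in $X\W Y$ is eventually constant along $\N$ when this is true of $X$ and $Y$, so $\T_0$ is indeed a frame.

\section{Finite traces: one test}\label{sec:finite}

Figure~\ref{fig:calculi} defines two calculi. The first, $\Core$, is Campbell and Greenberg's calculus with \rn{Induction} removed. They use modus ponens and replacement of equivalents under $\X$ without listing them; we make both explicit, the latter through \rn{Dual}. The second calculus, $\Ord$, adds necessitation and three \emph{order axioms}. In this section, validity and completeness refer to finite traces.

\begin{figure}[ht]
\[\begin{array}{ll}
\multicolumn{2}{l}{\textbf{The calculus } \Core}\\[.3em]
\text{propositional tautologies and modus ponens} & \rn{Taut}\\
\X\phi \eqv \neg\WX\neg\phi & \rn{Dual}\\
\WX(\phi\imp\psi)\eqv(\WX\phi\imp\WX\psi) & \rn{WkNextDistr}\\
\END\imp\neg\X\phi & \rn{EndNextContra}\\
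\E\END & \rn{Finite}\\
\phi\W\psi\eqv\psi\vee(\phi\wedge\WX(\phi\W\psi)) & \rn{WkUntilUnroll}\\
\text{from } \phi \text{ infer } \WX\phi & \rn{WkNextStep}\\[.8em]
\multicolumn{2}{l}{\textbf{The calculus } \Ord \textbf{ adds}}\\[.3em]
\text{from } \phi \text{ infer } \A\phi & \rn{Nec}\\
\A(\phi\imp\phi')\wedge\A(\psi\imp\psi')\imp\A(\phi\W\psi\imp\phi'\W\psi') & \rn{Mono}\\
\E\psi\imp(\X\E\psi)\W\psi & \rn{Reach}\\
\phi\U\psi\imp\psi\vee(\phi\U(\phi\wedge\X\psi)) & \rn{Pred}
\end{array}\]
\caption{Two calculi without induction}\label{fig:calculi}
\end{figure}

\subsection{Soundness}

None of these postulates depends on time being finite.

\begin{lemma}[Soundness of $\Ord$]\label{lem:sound}
The postulates of $\Ord$ are sound for all models on terminating flows. In particular, they hold in $\T_0$.
\end{lemma}
\begin{proof}
For $\Core$, \rn{Nec}, and \rn{Mono}, this is immediate from the semantic clauses. For \rn{Reach}, if $\psi$ holds at $k\ge z$, then every point of $[z,k)$ has a successor that is at most $k$, and so satisfies $\X\E\psi$. For \rn{Pred}, a witness $k>z$ for $\phi\U\psi$ has a predecessor, which witnesses $\phi\U(\phi\wedge\X\psi)$.
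\end{proof}

\subsection{Consequences}

In $\Core$, the modality $\WX$ is normal and $\X$ is its dual, so both are monotone. The formula $\END$ is literally $\WX\bot$. Under the assumption $\END$, every $\WX\phi$ is true and every $\X\phi$ is false. Under $\neg\END$, the two modalities agree and commute with the Boolean connectives, by \rn{WkNextDistr} and \rn{Dual}. Unrolling gives $\A\phi\imp\phi$ and $\E\phi\eqv\phi\vee\X\E\phi$. We use these facts without comment.

The first lemma is a form of the standard argument for coinduction. It isolates the one step that $\Core$ cannot take.

\begin{lemma}[Counterexamples persist]\label{lem:persist}
For every valid $\phi$ there is a formula $x$ such that $\Core$ proves $x\imp\X x$ and $\neg x\imp\phi$.
\end{lemma}
\begin{proof}
The \emph{type} of a finite trace is the conjunction of the subformulae of $\phi$ true at its first state and the negations of the others. Let $I$ be the disjunction of the finitely many types. Since $\phi$ is valid, $I\imp\phi$ is a tautology.

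Let $\eta$ be a state, written as a conjunction of literals over the variables of $\phi$. Then $\Core$ proves that $\eta\wedge\END$ implies the type of the one-state trace $\eta$. If $\tau$ is the type of a trace $K$, it also proves that $\eta\wedge\X\tau$ implies the type of $\eta K$. Both claims follow by induction on subformulae, unrolling each $\W$ once.

Now $\WX I$ implies $\END\vee\bigvee_\tau\X\tau$, so $\Core\vdash\WX I\imp I$. Take $x=\neg I$.
\end{proof}

Let $g_n=\X^n\top$ and $d_n=g_n\wedge\neg g_{n+1}$. These say that at least $n$, and exactly $n$, steps remain. The calculus $\Core$ proves $g_{n+1}\imp g_n$, $d_0\eqv\END$, and $d_{n+1}\eqv\X d_n$.

\begin{lemma}[Order consequences]\label{lem:order}
In $\Ord$, the modality $\A$ is normal, $\W$ is monotone in both arguments, and provable equivalents may be replaced in any context. Moreover, $\Ord$ proves:
\begin{enumerate}
\item $\E\E\phi\imp\E\phi$;
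\item $\top\W\psi$, and $\phi\W\psi\imp\A\phi\vee(\phi\U\psi)$;
\item $g_n\eqv\E d_n$;
\item $g_n\imp g_{n+1}\W d_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The opening claims follow from \rn{Mono} and \rn{Nec}.

(1) The formula $\A\theta$ implies $\A(\top\imp\theta)$, hence $\A(\A\top\imp\A\theta)$ by \rn{Mono}, and hence $\A\A\theta$. Now dualize.

(2) The first formula follows from $\A\top$ by monotonicity. For the second, \rn{Mono} gives $\A\neg\psi\wedge(\phi\W\psi)\imp\A\phi$.

(3) By (2), the instance $\phi=\top$ of \rn{Pred} gives $\E\psi\imp\psi\vee\E\X\psi$. We prove $g_n\imp\E d_n$ by induction, the base case being \rn{Finite}. The formula $g_{n+1}$ implies $\E d_n\wedge\neg d_n$, and so $\E\X d_n$. Conversely, unrolling and induction on $m$ give $d_m\imp\neg\E d_n$ for $m<n$, and $\neg g_n$ implies $\bigvee_{m<n}d_m$.

(4) Apply \rn{Reach} to $d_n$ and rewrite with (3).
\end{proof}

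\subsection{Completeness}

Call a formula $c$ a \emph{cut} if $\Ord$ proves $c\eqv\X c$ and $\E c\imp c$. We show that every cut behaves like the color $*$, so that a computation in $\T_0$ can be replayed as a proof.

A cut implies every $g_n$, by induction on $n$. Hence for each $N$ the cases
\[ d_0,\ \dots,\ d_{N-1},\quad g_N\wedge\neg c,\quad c \]
are provably exclusive and exhaustive. Give them the colors $0,\dots,N-1,N,*$ respectively. For admissible $X$, choose $N$ so that membership in $X$ is constant on $[N,\infty)$, and let $\wh X$ be the disjunction of the cases whose colors lie in $X$. Up to provable equivalence, $\wh X$ does not depend on $N$.

\begin{lemma}[Cuts copy the test frame]\label{lem:cut}
For every cut $c$, the map $X\mapsto\wh X$ commutes with all connectives, up to equivalence provable in $\Ord$.
\end{lemma}
\begin{proof}
The Boolean connectives are immediate. For $\X$, compare (\ref{eq:next}) with $\X d_n\eqv d_{n+1}$, $\X c\eqv c$, and $\X(g_N\wedge\neg c)\eqv g_{N+1}\wedge\neg c$.

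Now let $Z=X\W Y$, and choose one $N$ that serves for $X$, $Y$, and $Z$. We prove $\wh X\W\wh Y\eqv\wh Z$ under each of the cases. Under $d_n$, it follows by induction on $n$ from \rn{WkUntilUnroll} and (\ref{eq:num}).

Let $e$ be one of the other two cases, with color $a\in\{N,*\}$. If $a\in Y$ or $a\notin X$, one unrolling settles the matter. So assume $a\in X\setminus Y$, and put $S=X\cap\N$ and $T=Y\cap\N$. Then $a\in Z$ iff $w(S,T)$. For $a=*$ this is (\ref{eq:star}). For $a=N$ it follows from (\ref{eq:num}), because $S\supseteq[N,\infty)$ and $T\subseteq[0,N)$.

We may assume that $X=S\cup\{*\}$ and $Y=T$. For $a=*$ this is already so. For $a=N$, the case $e$ implies $\A\neg c$, so \rn{Mono} lets us change $X$ and $Y$ at $*$.

\emph{Suppose that $w(S,T)$ holds.} We must derive $\wh X\W\wh Y$ from $e$. If $S=\N$, use Lemma~\ref{lem:order}(2). Otherwise some $n\in T$ has all larger numbers in $S$, and we can take $n\le N$. Then $e\imp g_n$, $g_{n+1}\imp\wh X$, and $d_n\imp\wh Y$ are provable. Lemma~\ref{lem:order}(4) and monotonicity finish this case.

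\emph{Suppose that $w(S,T)$ does not hold.} We must refute $\wh X\W\wh Y$ from $e$. Some $m\le N$ lies outside $S$, and $e$ implies $\E d_m$, hence $\neg\A\wh X$. By Lemma~\ref{lem:order}(2), it remains to refute $\wh X\U\wh Y$. Define
\[ Y_0=Y, \qquad Y_{j+1}=X\cap\X Y_j. \]
The elements of $Y_j$ are the numbers $n+j$ with $n\in T$ and $n+1,\dots,n+j\in S$. For $j\ge1$ they are all below $N$, since otherwise $n$ would establish $w(S,T)$. Thus $Y_{N+1}=\emptyset$, and $a\notin Y_j$ for every $j$. So $e$ implies each $\neg\wh{Y_j}$, and \rn{Pred} gives
\[ \Ord\vdash e\wedge(\wh X\U\wh{Y_j})\imp\wh X\U\wh{Y_{j+1}}. \]
After $N+1$ steps we reach $\wh X\U\bot$, which is refutable.
\end{proof}

\begin{theorem}[Finite test]\label{thm:finite}
Let $\Gamma$ be any set of postulates. Then $\Ord+\Gamma$ is complete for finite traces iff some $\rho\in\Gamma$ fails in $\T_0$. In that case every valid formula has a proof in $\Ord+\rho$ that uses $\rho$ only once.
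\end{theorem}
\begin{proof}
If every member of $\Gamma$ holds in $\T_0$, then so does every theorem, by Lemma~\ref{lem:sound}. But the valid formula $p\W\neg p$ takes the value $\N$ when $p=\{*\}$.

Conversely, let $\rho$ fail under a valuation $v$, and let $\phi$ be valid. Take $x$ from Lemma~\ref{lem:persist}, and put $c=\E x$. We have $c\eqv x\vee\X c$, and $x$ implies $\X x$ and hence $\X c$. Together with Lemma~\ref{lem:order}(1), this shows that $c$ is a cut.

Substitute $\wh{v(q)}$ for each variable $q$ of $\rho$. By Lemma~\ref{lem:cut}, the premises become theorems of $\Ord$. One application of $\rho$ therefore proves $\wh X$, where $X\ne\top$ is the value of the conclusion. If $*\notin X$, we obtain $\neg c$. If some number $n$ is missing from $X$, we obtain $\neg d_n$, then $\neg\E d_n$ by \rn{Nec}, then $\neg g_n$ by Lemma~\ref{lem:order}(3), and again $\neg c$. Finally, $\neg c$ gives $\neg x$, which gives $\phi$.
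\end{proof}

Thus postulates that are too weak separately remain too weak together. The formulae that hold in $\T_0$ form the greatest incomplete extension of $\Ord$.

The known principles pass the test at a glance. The rule \rn{Induction} infers $p\imp\A q$ from $p\imp q$ and $p\imp\WX p$; it fails with $p=q=\{*\}$. The rule \rn{coInd} infers $\A p$ from $\WX p\imp p$; it fails with $p=\N$. We saw in the proof that $p\W\neg p$ fails as well.

\begin{corollary}[Defining finiteness is not enough]
Grzegorczyk's axiom is valid on a terminating flow iff the flow is finite, but adding it to $\Ord$ does not give a complete calculus.
\end{corollary}
\begin{proof}
On a finite flow, if $p$ is false at $z$, then the last point where $p$ is false falsifies $\A(p\imp\A p)\imp p$. So the axiom is valid. An infinite flow begins with a copy of $\omega$, and making $p$ false exactly at the even positions of that copy refutes the axiom.

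In $\T_0$, the axiom is true at each numerical color, since the future there is finite. Suppose its antecedent is true at $*$. Then the antecedent is true everywhere, so $p\supseteq\N$. This makes $p\imp\A p$ true everywhere, and the antecedent yields $*\in p$. So the axiom holds in $\T_0$, and Theorem~\ref{thm:finite} applies.
\end{proof}

\section{Infinite traces: four tests}\label{sec:infinite}

In Theorem~\ref{thm:finite}, every failure of induction led to a cut. Without an end of time, failures can recur forever, and we must classify the patterns in which they do so.

Our base calculus $\Disc$ has as axioms all formulae valid on all endless flows. Its rules are modus ponens and \rn{Nec}. We use the classical completeness theorem~\cite{GPSS} in the form of~\cite[Theorem~1(b)]{Pucella}: every formula valid on infinite traces follows from certain axioms, all valid on endless flows, by modus ponens, necessitation for next, and the rule
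\[ \text{from } \chi\imp\neg\psi\wedge\X\chi \text{ infer } \chi\imp\neg(\phi\U\psi). \]
(There $\U$ is primitive, but $\U$ and $\W$ are interdefinable uniformly on all flows.) It follows that an extension of $\Disc$ is complete for infinite traces iff it proves
\begin{equation}\label{eq:ind}
p\wedge\A(p\imp\X p)\imp\A p.
\end{equation}

Call a set $p$ \emph{persistent} if it is closed under successor. Its \emph{switch points} form the set $t=\neg p\wedge\X p$. The formula $\first(\theta)=\neg\theta\U\theta$ says that there is a first point, from now on, at which $\theta$ holds.

\begin{definition}[Shapes]
The formula $\Sh_i(p)$ is the conjunction of $\A(p\imp\X p)$ with line $i$ below.
\[\begin{array}{ll}
1. & \A(\E p\imp p)\wedge p\wedge\E\neg p\\
2. & \A\neg t\wedge\A\E p\wedge\A\E\neg p\\
3. & \A\first(t)\wedge\A(\neg p\imp\neg p\U t)\\
4. & \A\E t\wedge\A(\neg p\eqv\first(t))
\end{array}\]
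A set has \emph{shape $i$} if this formula holds of it at the first point.
\end{definition}

No shape occurs on $\omega$, but each has a standard example elsewhere. For shape~1, take $\omega+\zeta$ with $p$ true on $\omega$. For shape~2, take $\omega+\zeta+\zeta+\cdots$ with $p$ true on alternate summands. For shape~3, take the same flow, with $p$ true on $\omega$ and on the positive half of each $\zeta$. For shape~4, do likewise, but order the copies of $\zeta$ like the rationals.

\begin{definition}[Four test algebras]
The algebras $\T_1$ and $\T_2$ consist of the subsets of $\{a,b\}$, with $\X X=X$ and $X\W Y=Y\cup\A X$. Here $\A\{a,b\}=\{a,b\}$ in both, $\A\{b\}=\{b\}$ in $\T_1$, and $\A X=\emptyset$ in all other cases.

The algebras $\T_3$ and $\T_4$ consist of the admissible sets. The successor of the color $n+1$ is $n$, and the successor of both $0$ and $*$ is $*$. This determines $\X$. At $*$, the operation $\W$ is given by (\ref{eq:star}), except that $\T_4$ uses the condition $S=\N$ in place of $w(S,T)$. At numerical colors, $\W$ is then determined by unrolling.
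\end{definition}

\begin{lemma}[Shapes copy the test algebras]\label{lem:shape}
For $1\le i\le4$ there are formulae $\wh X(p)$, one for each $X\in\T_i$, with the following property. Whenever $p$ has shape $i$ on an endless flow, $X\mapsto\wh X(p)$ embeds $\T_i$ in the algebra of subsets of the flow, and $p$ is in the image.
\end{lemma}
\begin{proof}
For $i=1,2$, send $\{a\}$ to $p$ and $\{b\}$ to $\neg p$. The sets $\bot,p,\neg p,\top$ are distinct and fixed by $\X$, and the shape gives the required values of $\A$. Suppose that $X\W Y$ has a witness $k>z$, where $X$ and $Y$ are among these four sets. The predecessor of $k$ lies in $X$, so $k\in X\cap Y$. Hence $X\subseteq Y$ or $X=\top$. This shows that $X\W Y=Y\cup\A X$.

For $i=3,4$, give a point the color $*$ if it satisfies $p$, the color $n$ if it satisfies $\X^n t$, and the color $\infty$ otherwise. Persistence makes these cases exclusive, and it makes distinct switch points infinitely far apart. The switch points are cofinal, so every color in $\N\cup\{*\}$ occurs cofinally. Let $\wh X$ be the union of the colors in $X$, together with $\infty$ if $X\cap\N$ is cofinite. It is a Boolean combination of $p$ and finitely many $\X^n t$.

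This is a Boolean embedding. It commutes with $\X$, because successors act on colors as in $\T_i$ and preserve $\infty$. In both shapes, each point outside $p$ is joined to the next switch point by an interval outside $p$.

Consider $\wh X\W\wh Y$ at a point $z$ of color $*$. Put $S=X\cap\N$ and $T=Y\cap\N$. The only case needing argument is $*\in X\setminus Y$ with $S\ne\N$. Then $\A\wh X$ is false, so we ask whether there is a witness $k$, necessarily outside $p$.
\begin{itemize}
\item In shape 4, $\first(t)$ would be true at $k$ and false at $z$. Then $[z,k)$ would contain infinitely many switch points, and hence every numerical color. So there is no witness.
\item In shape 3, the interval from $z$ to the next switch point consists of a run of $*$, possibly a run of $\infty$, and then $\dots,2,1,0$. A witness must lie in this interval, as $S\ne\N$. There is one of numerical color iff $w(S,T)$. A witness of color $\infty$ has a predecessor of color $\infty$, so it makes $S$ and $T$ cofinite, and again $w(S,T)$ holds.
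\end{itemize}
The numerical colors follow by unrolling. Finally, a point of color $\infty$ is joined to a point of any large color $n$ by an interval on which $\wh X$ and $\wh Y$ are constant. So $\wh X\W\wh Y$ has the same value at both, as required.
\end{proof}

Through the standard examples, we regard each $\T_i$ as a frame. In it, $\Disc$ holds and $\neg\Sh_i(p)$ fails. The next lemma says that there are no further patterns to find.

\begin{lemma}[Four shapes are unavoidable]\label{lem:basis}
If (\ref{eq:ind}) is false somewhere in a model on an endless flow, then some formula has one of the four shapes on some tail of the flow.
\end{lemma}
\begin{proof}
Passing to a tail, assume that $p$ is persistent and that $\gamma=p\wedge\E\neg p$ holds at the first point. The set $\gamma$ is persistent too. If $p$ or $\neg p$ is bounded, then so is $\gamma$, and $\E\gamma$ has shape~1. So assume that both are cofinal.

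We may also assume that no formula has shape~2 on any tail. That is:
\begin{equation}\tag{$\dagger$}
\text{if $\theta$ is cofinal and $\theta\eqv\X\theta$ holds on a tail, then $\theta$ holds on a tail.}
\end{equation}
In particular, the set $t_1$ of switch points of $p$ is cofinal. For $k=1,2$, let
\[ t_{k+1}=t_k\wedge\neg\X\first(t_k). \]
These are the points of $t_k$ with no next point in $t_k$. They are also exactly the points $z$ at which $\first(t_k)$ differs between $z$ and $z+1$.

\emph{Suppose that $t_k$ is cofinal and $t_{k+1}$ is bounded, for $k=1$ or $k=2$.} By $(\dagger)$, $\first(t_k)$ holds on a tail. Let $y=\neg p\U t_k$, a subset of $\neg p$. If $y$ holds at $z+1$, then $p$ is false at $z+1$, hence at $z$, and so $y$ holds at $z$. Thus $\neg y$ is persistent. Its switch points are exactly $t_k$, and $y$ implies $y\U t_k$. So $\neg y$ has shape~3 on a tail.

\emph{Otherwise $t_2$ and $t_3$ are both cofinal.} Let
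\[ u=\bigl(\first(t_1)\wedge(\neg t_2\U t_3)\bigr)\vee\bigl(\neg\first(t_1)\wedge\neg\first(t_2)\bigr). \]
We claim that $u\eqv\X u$ everywhere. If $z\notin t_2$, then each until formula in $u$ has the same value at $z$ and $z+1$. If $z\in t_2$, then $\first(t_1)$ is true at $z$ and false at $z+1$. So $u$ holds at $z$ iff $z\in t_3$, and $u$ holds at $z+1$ iff $\first(t_2)$ is false there, which again means $z\in t_3$.

We have also shown that $u\cap t_2=t_3$. Hence $u$ is cofinal, and $(\dagger)$ gives $t_2=t_3$ on a tail. There the persistent set $\neg\first(t_2)$ has switch points $t_2$, so it has shape~4.
\end{proof}

A rule may fail in a test frame and still be useless, because its premises can never be proved; an example is the rule inferring $\bot$ from $\E p\wedge\E\neg p$. Call a postulate \emph{live} if its premises are true, on endless flows, under some valuation that makes each variable constantly true or constantly false. Every axiom is live.

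\begin{theorem}[Infinite test]\label{thm:infinite}
Let $\Gamma$ be any set of postulates. Then $\Disc+\Gamma$ is complete for infinite traces iff, for each $i\in\{1,2,3,4\}$, some live member of $\Gamma$ fails in $\T_i$.
\end{theorem}
\begin{proof}
Suppose that every live member holds in $\T_i$. If the premises of an instance of a rule hold in $\T_i$, then evaluating them in the subalgebra $\{\bot,\top\}$ shows that the rule is live. By induction on proofs, every theorem therefore holds in $\T_i$. So $\neg\Sh_i(p)$ is not a theorem.

For the converse, let $\Lambda$ be the set of theorems, which is closed under substitution. A \emph{$\Lambda$-model} is a model on an endless flow in which all of $\Lambda$ holds everywhere. Any formula $\theta$ that holds throughout all $\Lambda$-models belongs to $\Lambda$. Indeed, flows and their semantics are first-order definable, so compactness gives a conjunction $\lambda$ of theorems such that $\A\lambda\imp\theta$ holds at the first point of every model. Tails of flows are flows, so this implication is an axiom of $\Disc$.

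By Lemma~\ref{lem:basis}, it now suffices to show that $\neg\Sh_i(p)\in\Lambda$ for each $i$. Let the live postulate $\rho\in\Gamma$ fail in $\T_i$ under $v$.

\emph{The case $i=1$.} The set $\Sh_1(p)$ is always persistent and bounded. So in every model $c=\E\Sh_1(p)$ either has shape~1 or is empty. Substitute $\wh{v(q)}(c)$ for each variable $q$ of $\rho$. If $c$ has shape~1, the premises hold everywhere by Lemma~\ref{lem:shape}. If $c$ is empty, they take the values they have on the tail $\zeta$ of $\T_1$, and again hold everywhere. So the premises belong to $\Lambda$, and hence so does the conclusion. But the conclusion is false somewhere whenever $c$ has shape~1. Thus $c$ is empty in all $\Lambda$-models.

\emph{The cases $i\ge2$.} The set $g=\Sh_i(p)$ is a final segment. Consider a $\Lambda$-model in which it is nonempty. It has a first point $z$, since otherwise $\neg g$ would have shape~1. The formula $p'=\neg g\U(g\wedge p)$ agrees with $p$ from $z$ on, and repeats the value of $p$ at $z$ on all earlier points. It has no switch points before $z$, so it has shape $i$ on the whole flow.

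Let $b$ be a constant valuation showing that $\rho$ is live, and substitute
\[ q\ \mapsto\ \bigl(\E g\wedge\wh{v(q)}(p')\bigr)\vee\bigl(\neg\E g\wedge b(q)\bigr). \]
In each $\Lambda$-model, $\E g$ is true everywhere or false everywhere. The premises hold everywhere in the first case by Lemma~\ref{lem:shape}, and in the second by the choice of $b$. As before, the conclusion belongs to $\Lambda$, which forces $g$ to be empty in all $\Lambda$-models.
\end{proof}

\begin{corollary}[Four tests are necessary]\label{cor:four}
The axiom $\neg\Sh_i(p)$ holds in $\T_j$ whenever $1\le j\le4$ and $j\ne i$. These four axioms complete $\Disc$, and no three of them do. No family of fewer than four algebras has the property that a set of sound axioms completes $\Disc$ iff each algebra refutes one of its members.
\end{corollary}
\begin{proof}
In $\T_1$ every set is eventually constant, which excludes shapes 2--4. In the other frames every nonempty set is cofinal, which excludes shape~1. In $\T_2$ there are no switch points, which excludes shapes 3 and~4.

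In $\T_3$ and $\T_4$, a set other than $\bot$ and $\top$ that is persistent on a tail has the form $\{*,0,\dots,n-1\}$. Its switch set is $\{n\}$, which excludes shape~2. Moreover, $\first(\{n\})$ is true everywhere in $\T_3$, excluding shape~4, and false at $*$ in $\T_4$, excluding shape~3.

The second claim now follows from Theorem~\ref{thm:infinite}. For the third, each of the four triples of axioms must hold in some algebra of the family. No algebra can serve two triples, since their union is complete.
\end{proof}

Comparing the two tests gives a uniform way to carry postulates from infinite to finite time. Let $\rho^s$ be obtained from $\rho$ by recursively replacing $\X\theta$ with $\X\theta\vee(\END\wedge\theta)$. This is the familiar device of repeating the last state.

\begin{corollary}[Transfer]
Suppose that $\Gamma$ is sound, and $\Disc+\Gamma$ is complete, for infinite traces. Then $\Ord+\{\rho^s:\rho\in\Gamma\}$ is sound and complete for finite traces.
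\end{corollary}
\begin{proof}
By induction on $\theta$, the formula $\theta^s$ holds at a position of a finite trace iff $\theta$ holds there once the last state is repeated forever. This gives soundness. In $\T_0$, the sets $\emptyset,\{*\},\N,\top$ form a copy of $\T_1$ under $\W$ and the modified next. Some $\rho\in\Gamma$ fails in $\T_1$ by Theorem~\ref{thm:infinite}, so $\rho^s$ fails in $\T_0$, and Theorem~\ref{thm:finite} applies.
\end{proof}

Merely choosing between strong and weak next does not always work. The axiom $\A\X q\imp\E q\wedge(p\W\neg p)$ is sound for infinite traces, and with $q=\top$ it fails in all four frames. Read with strong next, it holds vacuously in $\T_0$. Read with weak next, it is false on a one-state trace.

\section{Decision procedure}\label{sec:decision}

Although three of the test frames have infinitely many valuations, we can search them one color at a time.

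\begin{theorem}[Deciding completeness]\label{thm:pspace}
Given a finite set $\Gamma$ of postulates, it is PSPACE-complete to decide whether $\Ord+\Gamma$ is complete for finite traces. The same holds for $\Disc+\Gamma$ and infinite traces. Both lower bounds hold already for sound axioms.
\end{theorem}
\begin{proof}
Liveness, and failure in $\T_1$ or $\T_2$, are in NP. A valuation in $\T_0$, $\T_3$, or $\T_4$ consists of a state for $*$ and an eventually constant sequence of states for $0,1,2,\dots$. Guess the set of subformulae true at $*$. Then guess the states in order, keeping only the set of subformulae true at the current color. For each subformula $\psi\W\chi$, also record whether $\psi$ has held at every numerical color so far, and keep the bit
\[ \beta_n=\chi(n)\vee(\psi(n)\wedge\beta_{n-1}), \qquad \beta_{-1}=\text{true}. \]
The condition $w$ holds for the values of $\psi$ and $\chi$ iff $\psi(n)$ and $\beta_n$ are both eventually true.

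The search may stop whenever repeating the current state leaves this record unchanged. At that point it checks the guess at $*$ against the clauses of the frame. By induction on subformulae, only the correct guess passes. Along the way, it checks that the premises are true at every color and that the conclusion is false at some color. This takes polynomial space, and Savitch's theorem gives the upper bounds.

For hardness, we reduce from satisfiability on finite traces, which is PSPACE-hard~\cite{DV}. Let $p$ be a variable not occurring in $\theta$. The sound axiom $\E(\neg p\wedge\theta)\imp p\W\neg p$ can be false in $\T_0$ only at $*$, with $*\in p$ and $\theta$ true at some numerical color. Taking $p=\{*\}$, we see that it fails iff $\theta$ is satisfiable.

For infinite traces, obtain $\theta'$ from $\theta$ by recursively replacing $\X\psi$ with $\X(\neg p\wedge\psi)$ and $\psi\W\chi$ with $\psi\W(p\vee\chi)$. This evaluates $\theta$ on a finite run of $\neg p$. By the description of persistent sets in Corollary~\ref{cor:four}, the axiom $\Sh_3(p)\imp\neg\E(\neg p\wedge\theta')$ fails in $\T_3$ iff $\theta$ is satisfiable on a finite trace. Add the axioms $\neg\Sh_i(p)$ for $i=1,2,4$.
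\end{proof}

\subsection{Without the order axioms}

One would like to run such a test over $\Core$ itself. We show that this is impossible: with any order axiom missing, $\W$ has enough freedom at $*$ to track a computation.

\begin{lemma}[Positive formulae simulate machines]\label{lem:machine}
From a Turing machine one can compute a finite set $Q_0\subseteq\N$ and a formula $\delta(q)$, built from $q$ with $\wedge$, $\vee$, and $\X$, such that the machine halts on the blank tape iff $\delta^k(Q_0)=\emptyset$ for some $k$. Here $\X$ acts on subsets of $\N$ by adding~$1$.
\end{lemma}
\begin{proof}
Assume that the machine has a one-way tape, which it never leaves, and that its initial state is not halting. Write a configuration as a word ${\triangleright}\,a_1\cdots a_m\,{\triangleleft}$, with the state attached to the scanned symbol. Local rules compute the next configuration.
\begin{itemize}
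\item A window of three symbols determines the new content of its middle cell.
\item A window ${\triangleright}\,a$ reproduces its marker.
\item A window $a\,{\triangleleft}$ reproduces its marker, unless the head moves right from $a$. In that case one rule writes a newly scanned blank in place of the marker, and another writes the marker after it.
\end{itemize}
Cells that no rule writes are empty. Delete all rules that write a halting state. If the machine runs forever, the configuration never vanishes. If it halts, we get two segments separated by an empty cell, with no head. Each segment then loses its inner cell at every step, until nothing is left.

Shift every output three cells to the right. Each rule now says: if cells $i,\dots,i+\ell-1$ hold $a_0,\dots,a_{\ell-1}$, write $b$ in cell $i+j$, where $j\ge\ell$. Number the symbols $1,\dots,s$, put $L=2s+1$, and code the symbol $a$ in cell $i$ by the two numbers $Li$ and $Li+a$. Numbers from different cells differ by more than $s$. So on a code, $q\wedge\X^a q$ holds exactly at those $Li+a$ for which cell $i$ holds $a$. Let $\delta$ be the disjunction, over all rules and $\varepsilon\in\{0,b\}$, of
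\[ \bigwedge_{h<\ell}\X^{L(j-h)+\varepsilon-a_h}(q\wedge\X^{a_h}q). \]
Then $\delta$ sends each code to the next. Let $Q_0$ code the initial configuration.
\end{proof}

Let $\Core^+$ extend $\Core$ with \rn{Nec} and the rule that infers $\phi\W\psi\eqv\phi'\W\psi'$ from $\phi\eqv\phi'$ and $\psi\eqv\psi'$. Both rules are sound, and both are available in $\Ord$.

\begin{theorem}[Undecidability]\label{thm:undecidable}
Let $B$ be $\Core^+$ together with at most two of \rn{Mono}, \rn{Reach}, and \rn{Pred}. The set of axioms $\alpha$ such that $B+\alpha$ is sound and complete for finite traces is r.e.-complete.
\end{theorem}
\begin{proof}
The formula $\gamma=p\wedge\A(p\imp\X p)$ is unsatisfiable on finite traces. By Lemma~\ref{lem:persist} and \rn{Nec}, the calculus $B+\alpha$ is complete iff it proves $\neg\gamma$. Soundness of $\alpha$ is decidable, so our set is r.e.

Given a machine, take $Q_0$ and $\delta$ from Lemma~\ref{lem:machine}. For finite or cofinite $Q\subseteq\N$, let $R(Q)$ say that $\delta^k(Q)\ne\emptyset$ for all $k\ge0$. By the form of $\delta$, the predicate $R$ is monotone and true of all cofinite sets. It is false of $\emptyset$, and $R(Q)$ implies $R(\delta(Q))$.

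Choose an order axiom missing from $B$, and read off a condition $w'$ and a formula $r(q)$:
\[\begin{array}{lll}
\text{missing} & w'(S,T) & r(q)\\ \hline
\rn{Pred} & w(S,T)\vee R(T) & p\W(q\wedge\neg p)\\
\rn{Reach} & w(S,T)\wedge\neg R(\N\setminus S) & \neg((p\vee\neg q)\W\neg p)\\
\rn{Mono} & w(S,T)\wedge\neg\bigl(0\in S\wedge R(\{n:n+1\notin S\})\bigr) & \neg((p\vee\neg\X q)\W\neg p)
\end{array}\]
Let $y_k$ be the disjunction of the $d_n$ with $n\in\delta^k(Q_0)$, and put
\[ \alpha\ =\ \gamma\imp\bigl(r(y_0)\wedge(r(q)\imp r(\delta(q)))\wedge\neg r(\bot)\bigr). \]
This axiom is computable from the machine, and it is sound because $\gamma$ is unsatisfiable.

Suppose that the machine halts. The $d_n$ are provably exclusive and $\X d_n\eqv d_{n+1}$, so $\Core$ proves $\delta(y_k)\eqv y_{k+1}$. By replacement, $B+\alpha$ proves $\gamma\imp r(y_k)$ for all $k$. Some $y_k$ is $\bot$, so $B+\alpha$ proves $\neg\gamma$ and is complete.

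Suppose that the machine does not halt, so that $R(Q_0)$ holds. Let $\T'$ be the algebra obtained from $\T_0$ by using $w'$ in (\ref{eq:star}). Values at numerical colors are unchanged. In every row, $w'(S,\emptyset)$ holds iff $S=\N$, so $\A$ and $\E$ are unchanged too. Clause (\ref{eq:star}) validates unrolling at $*$ for any $w'$. Hence $\Core^+$ holds in $\T'$. The two remaining order axioms also hold at $*$:
\begin{itemize}
\item \rn{Mono} holds in the first two rows, because $w'$ is monotone in both arguments.
\item \rn{Pred} holds in the last two rows. There $w'$ adds to $w$ a condition on $S$ alone, and both untils in \rn{Pred} have the same first argument.
\item \rn{Reach} holds in the first and last rows. It only requires $w'(S,T)$ for $T\ne\emptyset$ and $S=\{m:m>\min T\}$, and then $w(S,T)$ holds and $0\notin S$.
\end{itemize}

In $\T'$, the formula $\gamma$ is true only at $*$, and is true there exactly when $p=\{*\}$. In that case $r(q)$ is true at $*$ iff $R(q\cap\N)$. For the first row, this is because $w(\emptyset,T)$ never holds. For the others, it is because $w(S,\N)$ holds iff $S$ is cofinite, while $R$ is true of cofinite sets. So $\alpha$ holds in $\T'$ and $\neg\gamma$ does not, and $B+\alpha$ is incomplete.
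\end{proof}

The two extra rules of $\Core^+$ can be supplied as part of the input. So it is undecidable whether a finite set of sound postulates completes $\Core$, or completes $\Ord$ with one order axiom removed.

\section{Discussion}

Choosing axioms for \LTLf{} separates into two tasks. The first is to supply the laws of discrete order. Without them, no algorithm recognizes the complete systems. The second is to exclude nonstandard time, and once the order laws are present this only requires a postulate that fails in $\T_0$. Any calculus that derives the postulates of $\Ord$ can be proved complete by exhibiting one valuation.

The comparison with infinite traces gives a precise form to Campbell and Greenberg's observation that finiteness simplifies the completeness argument. Over our base calculi, induction on infinite traces splits into four independent principles, while induction on finite traces cannot be split at all.

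Our results concern next and until in linear, future time. We have not treated past operators, dynamic modalities, or branching time. Theorem~\ref{thm:undecidable} shows that none of our three order axioms can simply be dropped; it leaves open which other base calculi admit a decidable test.

\end{document}
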